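\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\para}[1]{\par\vspace{1mm}\noindent{\bfseries #1.}}

\begin{document}

\title{Half of Every Label \\ The Optimal Approximation Rate of Additive Co-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Additive co-clustering approximates a matrix by a sum of $s$ stencils, each constant on the blocks of a $k\times k$ partition. Beutel, Ahmed and Smola bounded the error of one stencil by an entropy number of the spectrum, which gives order $k^{-1/r}$ at rank $r$. We determine the rate for sums. For every spectrum, $s$ stencils attain the entropy number of index $k^{(s+1)/2}$, up to a factor that depends only on $s$. At rank $r$ this is $k^{-(s+1)/(2r)}$. Layered quantization gives an exponent that grows only like $\sqrt s$.

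A row has $k^s$ possible label strings, so our construction appears to waste half of its bits. We prove that every construction must do so: the index cannot exceed $k^{(1/2+o(1))s}$ when $s$ is large compared to the rank. For $s\le3$ the exponent $(s+1)/2$ is exact in the spectral norm. Consequently, over an explicit range of parameters, the number of stencils needed for entrywise accuracy $\delta$ is $(2+o(1))\sum_j\log_+(\sigma_j/\delta)/\log k$, where the $\sigma_j$ are the singular values.
\end{abstract}

\section{Introduction}

Given a matrix and a budget of $s$ small co-clusterings, how accurately can their sum reproduce it? Beutel, Ahmed and Smola \cite{BAS} introduced this model for collaborative filtering and called its summands \emph{stencils}. Their approximation theorem states that a matrix $M\in\RR^{m\times n}$ with singular value matrix $\Sigma$ has a single $k\times k$ stencil $M'$ with
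\begin{equation}\label{eq:bas}
\|M-M'\|_\infty\le2\|M\|_2^{1/2}\epsilon_k(\Sigma^{1/2}),\qquad
\|M-M'\|_2\le(\sqrt m+\sqrt n)\|M\|_2^{1/2}\epsilon_k(\Sigma^{1/2}).
\end{equation}
Here $\|\cdot\|_\infty$ is the largest absolute entry, $\|\cdot\|_2$ is the spectral norm, and $\epsilon_k$ is the $k$-th entropy number. For several stencils they propose applying \eqref{eq:bas} to successive residuals. A residual, however, can have much higher rank than $M$, so the factor gained in the first step need not be gained again.

\subsection{Redundant labels}

Consider the matrix with entries $xy$, where $x,y\in[0,1)$, and let $k=b^2$. Write $x=0.x_1x_2x_3\ldots$ in base $b$, and likewise $y$. One stencil can cluster by two digits and has error $O(k^{-1})$. It is tempting to spend a second stencil on the next two digits. This gains nothing, since no stencil then sees the term $x_1y_3$.

Instead, let the first stencil cluster by $(x_1,x_2)$ and the second by $(x_1,x_3)$, and treat $y$ in the same way. Every term $x_iy_j$ with $i+j\le4$ is now visible to some stencil, and the error is $O(k^{-3/2})$. The gain required storing one digit twice. This paper shows how much redundancy of this kind is sufficient, and how much is necessary.

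\subsection{Contributions}

\begin{itemize}
\item We construct $s$ stencils with entrywise error $O_s(\epsilon_\ell(\Sigma))$, where $\ell=\lfloor k^{(s+1)/2}\rfloor$, for every matrix. In the spectral norm, logarithms replace the factor $\sqrt m+\sqrt n$ (Theorem~\ref{th:upper}).
\item We show that for $s\le3$ the exponent $(s+1)/2$ is exact in the spectral norm (Theorem~\ref{th:few}).
\item For every spectrum we give a matrix on which no sum of stencils does better than index $k^{(1/2+o(1))s}$. This holds for all $k\ge2$, with an explicit error term that is uniform in the rank (Theorem~\ref{th:lower}).
\item We combine the bounds to find the number of stencils needed for a given accuracy, including its leading constant (Corollary~\ref{cor:law}).
\end{itemize}

\para{Outline} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:upper} gives the construction and its guarantees. Section~\ref{sec:lower} proves the lower bounds, first for few stencils and then for many. Section~\ref{sec:law} derives the sharp count, and Section~\ref{sec:disc} states what remains open.

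\section{Related Work}\label{sec:related}

\para{Matrix approximation} A weighted rectangle, or cut matrix, is a $2\times2$ stencil. Frieze and Kannan \cite{FK} approximate arbitrary matrices by sums of these in the cut norm, with error polynomial in $1/s$. Sums of rank-one sign matrices are used for compression in \cite{RE}. Boolean matrices of rank $r$ are exact signed sums of $O(r\log r)$ rectangles \cite{HLS}. Our subject is real matrices at high accuracy, and our lower bound applies to all of these models.

\para{Quantized inner products} Product and additive quantization \cite{JDS,BL} evaluate inner products as sums of table lookups, and each lookup on a pair of codes is a stencil. Ordentlich and Polyanskiy \cite{OP} study the optimal distortion when the decoder is unrestricted. The construction closest to ours is that of Kaplan and Ordentlich \cite{KO}. They split a lattice code into $L$ layers and use $L^2$ lookups, which in our notation gives a codebook of size $k^{\sqrt s}$. Their scheme reuses a single table and has small constants, two advantages that ours lacks.

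\para{Fast multiplication} Multiplying by evaluation and interpolation is due to Toom and Cook \cite{Toom,Cook}, and our construction is built on it. Winograd \cite{Win} showed that multiplying polynomials modulo $t^L$ takes $2L-1$ products. That bound concerns exact algebraic algorithms. Our factor two holds for approximate computation with arbitrary partitions and arbitrary tables.

\para{Multiple descriptions} We view the labels of a row as descriptions of a random vector. Comparing descriptions with a noisy copy of the source is Ozarow's idea \cite{Oz}. Tian, Mohajer and Diggavi \cite{TMD} use a chain of such copies, together with the entropy inequalities of multilevel diversity coding \cite{YZ}. We borrow their telescoping argument. They treat scalar distortions that depend only on the number of descriptions received, and \cite{WV} treats vectors with individual and central receivers. In our setting each subset of labels has its own error ellipsoid, with arbitrary axes. Section~\ref{sec:smooth} supplies the step needed to handle this.

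\section{Matrix Approximation}\label{sec:upper}

\subsection{Model}

Logarithms are natural unless a base is shown, $\log_+=\max(\log,0)$, and $[s]=\{1,\dots,s\}$.

\begin{definition}[Additive Model]
A $k\times k$ \emph{stencil} is a matrix with entries $T_{c_id_j}$, for a template $T\in\RR^{k\times k}$ and labels $c\in[k]^m$, $d\in[k]^n$. An \emph{$(s,k)$-model} is a sum of $s$ such stencils, some of which may be zero.
\end{definition}

Let $\sigma_1\ge\dots\ge\sigma_q>0$ be the nonzero singular values of $M\ne0$, and let $\Sigma$ be their diagonal matrix. The entropy number $\epsilon_\ell(\Sigma)$ is the least radius for which $\ell$ Euclidean balls cover the image of the unit ball under $\Sigma$. For real $\ell\ge1$ put
\[
g_\ell(\Sigma)=\max_{1\le j\le q}\Big(\frac{\sigma_1\cdots\sigma_j}{\ell}\Big)^{1/j}.
\]
Gordon, K\"onig and Sch\"utt \cite{GKS} proved that $g_\ell\le\epsilon_\ell\le6g_\ell$ for integer $\ell$. We therefore state all bounds in terms of $g_\ell$.

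\subsection{Algorithm}

We first encode one real number $z$, using an integer parameter $b\ge1$.

\para{Digits} Let $\beta=sb$ and $W=\binom{\beta}{s-1}\ge b^{s-1}$. For $z\ge0$, expand greedily, from $a=s-1$ down to $a=0$:
\[
bWz=\sum_{a=0}^{s-1}u_a\binom{\beta}{a}+\xi,\qquad u_a\in\mathbb Z_{\ge0},\quad0\le\xi<1.
\]
Then $u_{s-1}=\lfloor bz\rfloor$, and $u_a<\binom{\beta}{a+1}/\binom\beta a\le\beta$ for $a<s-1$. Keep one further digit $u_*=\lfloor b\xi\rfloor$. For $z<0$, use the negatives of the digits of $-z$.

\para{Labels} The polynomial $f_z(t)=\sum_au_a\binom ta$ takes integer values at integers. Each label is a pair of integers:
\[
c^l(z)=\big(f_z(2l-2),\,f_z(2l-1)\big)\quad(1\le l<s),\qquad c^s(z)=(u_{s-1},u_*).
\]

\begin{lemma}[One Product]\label{lem:one}
Every integer in a label of $z$ has absolute value at most $8^{s-1}b(1+|z|)$. There are tables $T^1,\dots,T^s$ such that for all real $z,z'$,
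\[
\Big|zz'-\sum_{l=1}^sT^l\big(c^l(z),c^l(z')\big)\Big|\le b^{-s-1}(2+|z|+|z'|).
\]
\end{lemma}

\begin{proof}
All digits are bounded by $sb(1+|z|)$. The first claim follows from $s\le2^{s-1}$ and from $\sum_a\binom ta\le2^t\le4^{s-1}$ at the evaluation points.

Put $\bar z=u_{s-1}/b$, $\hat z=f_z(\beta)/(bW)$ and $\tilde z=u_*/(b^2W)$. By construction,
\[
|\hat z|\le|z|,\qquad|z-\bar z|,\ |\hat z-\bar z|\le b^{-1},\qquad|\tilde z|\le b^{-s},\qquad|z-\hat z-\tilde z|\le b^{-s-1}.
\]
The difference between $zz'$ and $\hat z\hat z'+\tilde z\bar z'+\bar z\tilde z'$ equals
\[
(z-\hat z-\tilde z)z'+\tilde z(z'-\bar z')+\hat z(z'-\hat z'-\tilde z')+(\hat z-\bar z)\tilde z',
\]
so it obeys the claimed bound.

It remains to write the approximation as a sum of tables. The polynomial $f_zf_{z'}$ has degree at most $2s-2$, and its coefficient of $t^{2s-2}$ is $u_{s-1}u'_{s-1}/((s-1)!)^2$. By interpolation, its value at $\beta$ is a fixed linear combination of this coefficient and of the products $f_z(t)f_{z'}(t)$ for $0\le t\le2s-3$. Hence so is $\hat z\hat z'$. Each of these products is a function of one label pair with $l<s$. The leading coefficient and $\tilde z\bar z'+\bar z\tilde z'$ are functions of the last label pair.
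\end{proof}

We now encode all coordinates of a vector in the same $s$ labels. Write $a_s=8^{(s+1)^2}$.

\begin{lemma}[Inner Products]\label{lem:inner}
Let $\sigma_1,\dots,\sigma_r\ge\delta>0$. There are maps $c^1,\dots,c^s$ on the unit ball of $\RR^r$, each taking at most $\prod_{j\le r}(a_s\sigma_j/\delta)^{2/(s+1)}$ values, and tables $T^l$ such that
\[
\Big|\sum_{j=1}^r\sigma_jx_jy_j-\sum_{l=1}^sT^l\big(c^l(x),c^l(y)\big)\Big|\le4\delta\qquad\text{whenever }\|x\|_2,\|y\|_2\le1.
\]
\end{lemma}

\begin{proof}
Encode $z_j=\sqrt r\,x_j$ and $z_j'=\sqrt r\,y_j$ with parameter $b_j=\lceil(\sigma_j/\delta)^{1/(s+1)}\rceil$. Concatenate the $l$-th labels over $j$, and add the $l$-th tables with weights $\sigma_j/r$. Since $\sum_j|z_j|\le r$ and $\sum_j|z_j'|\le r$, the error is at most $\frac\delta r\sum_j(2+|z_j|+|z_j'|)\le4\delta$.

Let $\tau_j=2\cdot8^{s-1}b_j$. A label is a pair of vectors $\nu\in\mathbb Z^r$, each satisfying $\sum_j|\nu_j|/\tau_j\le r$. The number of such vectors is at most
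\[
e^r\prod_j\sum_{i\in\mathbb Z}e^{-|i|/\tau_j}\le\prod_je(1+2\tau_j)\le\prod_j8^{s+1}(\sigma_j/\delta)^{1/(s+1)},
\]
where we used $b_j\le2(\sigma_j/\delta)^{1/(s+1)}$ and $10e<64$. Squaring gives the count.
\end{proof}

\subsection{Approximation Guarantees}

\begin{theorem}[Additive Guarantees]\label{th:upper}
Let $M\in\RR^{m\times n}$, $s\ge1$ and $k\ge2$.
\begin{enumerate}
\item[(a)] Some $(s,k)$-model $M'$ satisfies
\[
\|M-M'\|_\infty\le5a_s\,g_\ell(\Sigma),\qquad\ell=k^{(s+1)/2}.
\]
\item[(b)] If $k\ge J:=1+\lceil\log_2\max(m,n)\rceil$, some $(s,k)$-model $M'$ satisfies
\[
\|M-M'\|_2\le5a_s(\log k)\,g_\ell(\Sigma),\qquad\ell=(k/J)^{(s+1)/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts let $\delta=a_sg_\ell(\Sigma)$, and let $r$ be the number of singular values that are at least $\delta$. Truncating the singular value decomposition to rank $r$ costs at most $\delta$ in either norm. If $r=0$, take $M'=0$. Otherwise the truncation has entries $x_i^\top\Sigma_ry_j$, where $\Sigma_r=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. The vectors $x_i,y_j$ lie in the unit ball, and $\sum_i\|x_i\|_2^2=\sum_j\|y_j\|_2^2=r$. By the definition of $g_\ell$,
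\begin{equation}\label{eq:count}
\prod_{j\le r}(a_s\sigma_j/\delta)^{2/(s+1)}\le\ell^{2/(s+1)}.
\end{equation}
In part (a) the right side is $k$, and Lemma~\ref{lem:inner} finishes the proof.

In part (b) it is $k/J$. Let $\rho_i$ be the smallest of $1,\frac12,\dots,2^{1-J}$ that is at least $\|x_i\|_2$, and define $\rho_j'$ from $y_j$ in the same way. Then $\sum_i\rho_i^2\le4r+1\le5r$, and likewise for $\rho'$. Apply Lemma~\ref{lem:inner} to $x_i/\rho_i$ and $y_j/\rho_j'$, append the scale to every label, and multiply the tables by the two scales. This uses at most $k$ labels and has error at most $4\delta\rho_i\rho_j'$ in entry $(i,j)$. The Frobenius error on the truncation is therefore at most $20r\delta$. Each factor in \eqref{eq:count} is at least $8^4$, so $r\le\frac18\log k$ and $20r+1\le5\log k$.
\end{proof}

Since $g_k(\Sigma)\le\|M\|_2^{1/2}g_k(\Sigma^{1/2})$, the case $s=1$ of part (a) already contains the entrywise bound in \eqref{eq:bas}, up to an absolute constant. At rank $r$ and norm one, part (a) gives error $O_s(k^{-(s+1)/(2r)})$. If $r$ divides $s$, spending $s/r$ stencils on each singular triple gives $O_s(k^{-(s+r)/(2r)})$.

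\section{Lower Bounds}\label{sec:lower}

Split the stencils into two groups. We show that an accurate model must reveal the row factor through the first group or the column factor through the second. This holds for every split, so the labels must tolerate the erasure of about half their number. Such tolerance costs a factor of two.

Throughout this section $k\ge2$, and
\[
R=s\log k,\qquad\kappa=\log(ks),\qquad\eta=\frac{r\kappa}{R}\le1.
\]
In particular $r\le s$ and $r\log(2r)\le\eta R$. We write $\HH$, $\hh$ and $\MI$ for entropy, differential entropy and mutual information, and $\preceq$ for the semidefinite order. For $S\subseteq[s]$ put $c_S=(c_l)_{l\in S}$.

\subsection{A Hard Matrix}

\begin{definition}[Source]
A \emph{source} consists of a bounded random vector $x\in\RR^r$ with a density, random labels $c_1,\dots,c_s\in[k]$ on the same probability space, and positive definite matrices $C_S$ for $S\subseteq[s]$, such that
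\begin{enumerate}
\item[(i)] $\hh(x)\ge-r\log(2r)$;
\item[(ii)] $I\succeq C_S\succeq C_{S'}$ whenever $S\subseteq S'$;
\item[(iii)] $C_S=\EE\,(x-\phi_S(c_S))(x-\phi_S(c_S))^\top$ for some function $\phi_S$.
\end{enumerate}
Its \emph{profile} is $v_S=-\frac12\log\det C_S$, which is nonnegative and increasing in $S$.
\end{definition}

For positive definite $A$, let $Z_A$ be $x$ plus centered Gaussian noise of covariance $A^{-1}$, independent of $x$ and the labels. Gaussians maximize entropy for a given second moment, and adding independent noise cannot decrease entropy. With $\frac12\log(2\pi e)\le3\log2$, these two facts give
\begin{align}
\MI(x;Z_A\mid c_S)&\le\tfrac12\log\det(I+AC_S),\label{eq:f1}\\
\MI(x;Z_A)&\ge\tfrac12\log\det A-4r\log(2r),\label{eq:f2}\\
v_S&\le\MI(x;c_S)+4r\log(2r)\le|S|\log k+4r\log(2r)\le5R.\label{eq:f3}
\end{align}

A \emph{labeling} of $n$ rows is a list of membership matrices $B_1,\dots,B_s\in\{0,1\}^{n\times k}$, each with a single $1$ in every row. Let $B_S$ be the concatenation of the $B_l$ with $l\in S$. Let $\Pi_S$ be the orthogonal projection onto the complement of its column space, with $\Pi_\emptyset=I$. The next lemma finds a finite set of rows that behaves like a source under every labeling.

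\begin{lemma}[Generic Factor]\label{lem:generic}
Let $n=(ks)^8$. There is a matrix $U\in\RR^{n\times r}$ with orthonormal columns such that, for every labeling, some source satisfies
\[
\det(U^\top\Pi_SU)\ge2^{-r}\det C_S\qquad\text{for all }S\subseteq[s].
\]
\end{lemma}

\begin{proof}
Let $K=k^{5s}$, and let $\mathcal X$ be the set of $n\times r$ matrices with entries in $\{0,\frac1K,\dots,\frac{K-1}K\}$. For $X\in\mathcal X$ and a labeling, consider the Gram matrix $\Theta$ of the columns of $[X,B_1,\dots,B_s]$. Its entries lie in $K^{-2}\{0,\dots,nK^2\}$. We have $r+ks\le\frac32ks$ and $\log_2(2nK^2)\le11ks$. So there are at most $2^{25(ks)^3}<2^n$ possible Gram matrices.

Let $\mathcal X_\Theta$ be the set of $X$ that produce $\Theta$ under at least one labeling. The sets with $|\mathcal X_\Theta|<2^{-n}|\mathcal X|$ cannot cover $\mathcal X$. Fix $X_0$ outside their union.

Now take any labeling, and let $\Theta$ be its Gram matrix with $X_0$. Then $|\mathcal X_\Theta|\ge2^{-n}K^{nr}$. For each $X\in\mathcal X_\Theta$ fix a labeling that produces $\Theta$. Draw independently a uniform $X\in\mathcal X_\Theta$, a uniform index $i\in[n]$, and a matrix $\Xi$ uniform on $[-\frac1{2K},\frac1{2K}]^{n\times r}$. Let $x$ be row $i$ of $r^{-1/2}(X+\Xi)$, and let $c_1,\dots,c_s$ be the labels of $i$ in the labeling fixed for $X$.

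We have $\hh(X+\Xi)\ge-n\log2$. Subadditivity over the rows gives $\hh(x)\ge\hh(x\mid i)\ge-\log2-\frac r2\log r$, which proves (i).

The least squares coefficients $(B_S^\top B_S)^+B_S^\top X$ depend only on $\Theta$, and so does the Gram matrix of the residuals. Hence the fitted value of row $i$, scaled by $r^{-1/2}$, is a function $\phi_S(c_S)$. Its error matrix is
\[
C_S=G_S+\frac{I}{12rK^2},\qquad G_S=\frac{X_0^\top\Pi_SX_0}{rn},
\]
where $\Pi_S$ belongs to the given labeling of $X_0$. This proves (iii). Property (ii) holds because $\Pi_S$ decreases in $S$ and $C_\emptyset=\EE xx^\top$ with $\|x\|_2\le1$.

By (ii) and \eqref{eq:f3}, the least eigenvalue of $C_S$ is at least $\det C_S\ge e^{-10R}=K^{-2}$. Thus $G_S\succeq\frac12C_S$, and in particular $X_0$ has rank $r$. Put $U=X_0(X_0^\top X_0)^{-1/2}$, which does not depend on the labeling. Since $G_\emptyset\preceq I$,
\[
\det(U^\top\Pi_SU)=\det G_S/\det G_\emptyset\ge2^{-r}\det C_S.\qedhere
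\]
\end{proof}

\begin{lemma}[Complementary Sets]\label{lem:split}
Let $M=U\Sigma_rU^\top$, with $U$ as above and $\Sigma_r=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ positive definite. For every $(s,k)$-model $M'$ we have $M'\ne M$, and there are two sources whose profiles $v,w$ satisfy
\begin{equation}\label{eq:split}
v_S+w_{[s]\setminus S}\ge D:=\sum_{j=1}^r\log\frac{\sigma_j}{2\|M-M'\|_2}\qquad\text{for all }S\subseteq[s].
\end{equation}
\end{lemma}

\begin{proof}
Write $M'=\sum_lB_lT^l(B_l')^\top$, and apply Lemma~\ref{lem:generic} to the row labeling $B$ and to the column labeling $B'$. Let $\Pi$ be the row projection for $S$, and $\Pi'$ the column projection for $[s]\setminus S$. Each stencil is annihilated by one of them, so $\Pi M\Pi'=\Pi(M-M')\Pi'$. By polar decomposition, the left side has the same nonzero singular values as $(U^\top\Pi U)^{1/2}\Sigma_r(U^\top\Pi'U)^{1/2}$. Multiplying these singular values gives
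\[
\|M-M'\|_2^r\ge2^{-r}\exp(-v_S-w_{[s]\setminus S})\,\sigma_1\cdots\sigma_r.\qedhere
\]
\end{proof}

\subsection{Few Stencils}

\begin{theorem}[Exact Exponents]\label{th:few}
There is an absolute constant $c>0$ with the following property. For $s\in\{1,2,3\}$ and $k\ge2$, some rank-one matrix $M$ of order $(ks)^8$ with $\|M\|_2=1$ satisfies $\|M-M'\|_2\ge c\,k^{-(s+1)/2}$ for every $(s,k)$-model $M'$.
\end{theorem}

\begin{proof}
Take $r=1$, so that $\eta\le1$ because $ks\le k^s$. Apply Lemma~\ref{lem:split} with $\sigma_1=1$. We must show $D\le\frac{s+1}2\log k+O(1)$.

Let $\mu_v=\min_lv_{\{l\}}$, and define $\mu_w$ likewise. Following Ozarow \cite{Oz}, take $Z=Z_A$ with $A=e^{2\mu_v}$. By \eqref{eq:f1}, every label has $\MI(c_l;Z)=\MI(x;Z)-\MI(x;Z\mid c_l)\ge\MI(x;Z)-\frac12\log2$. For distinct $a,b$ we obtain
\begin{align*}
2\log k&\ge\MI(c_a;Z)+\MI(c_b;Z)+\HH(c_a,c_b\mid Z)\\
&\ge2\MI(x;Z)-\log2+\HH(c_a,c_b)-\MI(x;Z)\ \ge\ \mu_v+v_{\{a,b\}}-O(1),
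\end{align*}
by \eqref{eq:f2} and \eqref{eq:f3}. The same inequality holds for $w$. By symmetry, assume $\mu_v\le\mu_w$.

For $s=1$, \eqref{eq:split} and \eqref{eq:f3} give $D\le\log k+O(1)$. For $s=2$ they give $D\le\mu_v+\log k+O(1)$ and $D\le v_{\{1,2\}}+O(1)$. Adding these yields $2D\le3\log k+O(1)$. For $s=3$, let $S$ be a singleton attaining $\mu_v$. Then $D\le\mu_w+w_{[3]\setminus S}\le2\log k+O(1)$.
\end{proof}

For these matrices $J=O(\log k)$. Hence Theorem~\ref{th:upper}(b) is sharp up to logarithmic factors when $s\le3$.

\subsection{Smoothing the Error Ellipsoids}\label{sec:smooth}

Let $S_p\subseteq[s]$ contain each element independently with probability $p$. For many stencils we need one noisy copy of $x$ about which most sets $S_p$ are well informed. The matrices $C_S$ do not supply one directly, since a single label can change them drastically. We replace them by averages that vary slowly, and show that these averages concentrate.

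For positive definite matrices let $\dist(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F$. We use three standard facts \cite[Chapter 6]{Bh}, \cite{Kar}.
\begin{enumerate}
\item[(G1)] The function $\dist$ is a metric, and it is invariant under congruence by invertible matrices.
\item[(G2)] $\|\log A-\log B\|_F\le\dist(A,B)$.
\item[(G3)] A random positive definite matrix $Q$ with finitely many values has a Karcher mean: a positive definite $\bar Q$ with $\EE\log(\bar Q^{-1/2}Q\bar Q^{-1/2})=0$.
\end{enumerate}
Passing to the tangent space at a barycenter is a known way to carry Poincar\'e inequalities into nonpositive curvature; see \cite{Gro}. The proof also uses Auerbach's choice of a basis of maximal volume.

\begin{lemma}[Smoothing]\label{lem:smooth}
For every source there are matrices $Q_S$, increasing in $S$, with $C_S^{-1}\preceq Q_S\preceq C_{[s]}^{-1}$ and the following property. Put
\[
\Phi(p)=\EE_{S,S'}\,\MI(x;Z_{Q_{S'}}\mid c_S),
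\]
where $S,S'$ are independent copies of $S_p$ and the information is computed for fixed $S,S'$. Then $\int_0^1\Phi(p)\,dp\le9\eta^{1/3}R$.
\end{lemma}

\begin{proof}
Let $\lambda=\kappa\eta^{-1/3}$ and $\gamma=e^{-2\lambda}/s\ge e^{-3\lambda}$. Define $Q_S=\EE\,C_{S\cup G}^{-1}$, where $G$ is distributed as $S_\gamma$. The order properties follow from (ii). Restricting the expectation to the event $l\in G$ gives
\begin{equation}\label{eq:lip}
Q_S\preceq Q_{S\cup\{l\}}\preceq e^{3\lambda}Q_S.
\end{equation}

\emph{Step 1: a few more labels achieve precision $Q_S$.} Fix $S$. The set
\[
\mathcal V=\{e^{-\lambda|G|}u:\ G\subseteq[s],\ u^\top C_{S\cup G}\,u\le1\}
\]
is compact and contains the unit ball. Choose $z_i=e^{-\lambda|G_i|}u_i\in\mathcal V$, for $i\in[r]$, to maximize $|\det(z_1,\dots,z_r)|$. Put $S^+=S\cup G_1\cup\dots\cup G_r$. Then $u_i^\top C_{S^+}u_i\le1$ for all $i$. Hadamard's inequality and \eqref{eq:f3} give
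\[
1\le|\det(z_1,\dots,z_r)|\le e^{-\lambda\sum_i|G_i|}(\det C_{S^+})^{-1/2}\le e^{5R-\lambda\sum_i|G_i|}.
\]
Hence $|S^+\setminus S|\le5R/\lambda$.

By maximality and Cramer's rule, each $z\in\mathcal V$ is a combination of the $z_i$ with coefficients in $[-1,1]$. Thus $z^\top C_{S^+}z\le r^2$. Equivalently, $C_{S\cup G}^{-1}\preceq r^2e^{2\lambda|G|}C_{S^+}^{-1}$ for all $G$. Since $\EE e^{2\lambda|G|}\le(1+1/s)^s\le3$, averaging and inverting gives $C_{S^+}\preceq3r^2Q_S^{-1}$.

For any positive definite $A$, the chain rule and \eqref{eq:f1} now yield
\begin{align}
\MI(x;Z_A\mid c_S)&\le|S^+\setminus S|\log k+\tfrac12\log\det(I+3r^2AQ_S^{-1})\notag\\
&\le5\eta^{1/3}R+r\log(2r)+\tfrac12\sqrt r\,\dist(A,Q_S).\label{eq:near}
\end{align}
In the last line we applied $\log(1+3r^2\mu)\le\log(4r^2)+|\log\mu|$ to each eigenvalue $\mu$ of $AQ_S^{-1}$, and then Cauchy--Schwarz.

\emph{Step 2: the matrices $Q_S$ concentrate.} Fix $p$, let $S=S_p$, and let $\bar Q$ be the Karcher mean of $Q_S$. The function $f(S)=\log(\bar Q^{-1/2}Q_S\bar Q^{-1/2})$ has mean zero, and $\|f(S)\|_F=\dist(Q_S,\bar Q)$. Apply the Efron--Stein inequality to each entry of $f$, and then use (G1) and (G2):
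\[
\EE\dist(Q_S,\bar Q)^2\le p(1-p)\sum_l\EE\dist(Q_{S\cup\{l\}},Q_{S\setminus\{l\}})^2.
\]
By \eqref{eq:lip}, the logarithms of the eigenvalues of $Q_{S\cup\{l\}}Q_{S\setminus\{l\}}^{-1}$ lie in $[0,3\lambda]$. The sum on the right is therefore at most
\[
3\lambda\sum_l\EE\big[\log\det Q_{S\cup\{l\}}-\log\det Q_{S\setminus\{l\}}\big]=3\lambda\psi'(p),\qquad\psi(p):=\EE\log\det Q_{S_p}.
\]
The triangle inequality and $p(1-p)\le\frac14$ give $\EE\dist(Q_S,Q_{S'})\le\sqrt{3\lambda\psi'(p)}$. Since $0\le\psi\le10R$, the integral of this bound over $[0,1]$ is at most $\sqrt{30\lambda R}$.

Finally, take $A=Q_{S'}$ in \eqref{eq:near} and note that $r\lambda=\eta^{2/3}R$. Then
\[
\int_0^1\Phi(p)\,dp\le\big(5+1+\tfrac12\sqrt{30}\big)\eta^{1/3}R.\qedhere
\]
\end{proof}

\subsection{Many Stencils}

Information that can be recovered from a fraction $p$ of the labels must be stored about $1/p$ times. The next lemma makes this precise, using the telescoping argument of \cite{YZ,TMD}.

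\begin{lemma}[Cost of Redundancy]\label{lem:cost}
For every source, the function $v(p)=\EE\,v_{S_p}$ satisfies
\[
v(1)+\int_{1/3}^1\frac{v(p)}{p^2}\,dp\le(1+130\eta^{1/6})R.
\]
\end{lemma}

\begin{proof}
Let $L=\lceil\eta^{-1/6}\rceil$ and $\Delta=2/(3L)$. Draw $\theta,\omega_1,\dots,\omega_s$ independently and uniformly from $[0,1]$, and hold them fixed for now. Put $p_j=\frac13+(j-1+\theta)\Delta$ for $j\in[L]$, and $p_{L+1}=1$.

The matrices $A_j=Q_{\{l:\,\omega_l\le p_j\}}$ increase with $j$. We can therefore couple the variables $Z_j=Z_{A_j}$ so that $Z_j$ is $Z_{j+1}$ plus independent Gaussian noise. Let $Z_0$ be constant. Define
\[
F_j(p)=\EE\,\HH(c_{S_p}\mid Z_j),\qquad I_j=\MI(x;Z_j),\qquad\Phi_j=\EE\,\MI(x;Z_j\mid c_{S_{p_j}}),
\]
where the expectations are over a fresh random set.

Entropy is submodular, so the polynomial $F_j$ is concave on $[0,1]$: its second derivative is a sum of expected second differences, each of which is nonpositive. As $F_j(0)=0$, the ratio $F_j(p)/p$ is nonincreasing. Also $F_0(p)\le pR$ and $F_{L+1}\ge0$.

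For every $S$ we have $\MI(c_S;Z_j)=I_j-\MI(x;Z_j\mid c_S)$ and $\MI(c_S;Z_{j-1})\le I_{j-1}$. Hence
\[
F_{j-1}(p_j)-F_j(p_j)\ge I_j-I_{j-1}-\Phi_j.
\]
Divide by $p_j$ and sum, using $F_j(p_j)/p_j\ge F_j(p_{j+1})/p_{j+1}$. This gives
\[
R\ge\sum_{j=1}^{L+1}\frac{I_j-I_{j-1}-\Phi_j}{p_j}\ge I_{L+1}+\sum_{j=1}^LI_j\int_{p_j}^{p_{j+1}}\frac{dp}{p^2}-3\sum_{j=1}^{L+1}\Phi_j.
\]

Now average over $\omega$. The mean of $\Phi_j$ is $\Phi(p_j)$. By \eqref{eq:f2} and $Q_S\succeq C_S^{-1}$, the mean of $I_j$ is at least $v(p_j)-4\eta R$. The coefficients of the $I_j$ are nonnegative and sum to $1/p_1\le3$. Moreover, $v$ increases and takes values in $[0,5R]$, while $p^{-2}\le9$ on $[\frac13,1]$. Therefore
\[
\sum_{j=1}^Lv(p_j)\int_{p_j}^{p_{j+1}}\frac{dp}{p^2}\ge\int_{1/3}^1\frac{v(p)}{p^2}\,dp-45\Delta R.
\]
By \eqref{eq:f1}, $\Phi(1)\le\frac r2\log2\le\eta R$. Lastly, the mean over $\theta$ of $\sum_{j\le L}\Phi(p_j)$ is $\Delta^{-1}\int_{1/3}^1\Phi$, which Lemma~\ref{lem:smooth} bounds. Collecting the terms,
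\[
v(1)+\int_{1/3}^1\frac{v(p)}{p^2}\,dp\le\Big(1+15\eta+\frac{30}L+41L\eta^{1/3}\Big)R.
\]
The claim follows from $\eta^{-1/6}\le L\le2\eta^{-1/6}$.
\end{proof}

\begin{theorem}[Optimality]\label{th:lower}
Let $\sigma_1\ge\dots\ge\sigma_q>0$, $r\in[q]$, $s\ge1$ and $k\ge2$. Suppose that $\eta=r\log(ks)/(s\log k)\le1$. There is a positive semidefinite matrix $M$ of order $(ks)^8+q-r$, with nonzero singular values $\sigma_1,\dots,\sigma_q$, such that every $(s,k)$-model $M'$ satisfies
\[
\|M-M'\|_2\ge\|M-M'\|_\infty\ge\Big(\frac{\sigma_1\cdots\sigma_r}{\ell}\Big)^{1/r},\qquad\ell=k^{(1/2+80\eta^{1/6})s}.
\]
\end{theorem}

\begin{proof}
Take the matrix of Lemma~\ref{lem:split} and append the diagonal block $\operatorname{diag}(\sigma_{r+1},\dots,\sigma_q)$. A submatrix of an $(s,k)$-model is again such a model, so it suffices to bound the entrywise error on the first block. We may thus assume $q=r$.

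The complement of $S_p$ is distributed as $S_{1-p}$. So \eqref{eq:split} gives $v(p)+w(1-p)\ge D$ for all $p$. The nondecreasing function $u=v+w-D$ therefore satisfies $u(p)+u(1-p)\ge0$. It follows that
\[
\int_{1/3}^1\frac{u(p)}{p^2}\,dp\ge\int_{1/2}^{2/3}u(p)\Big(\frac1{p^2}-\frac1{(1-p)^2}\Big)dp+\int_{2/3}^1\frac{u(p)}{p^2}\,dp\ge-\tfrac12u(\tfrac23)+\tfrac12u(\tfrac23)=0.
\]
The second inequality holds because $u$ is nondecreasing and the weight on $[\frac12,\frac23]$ is nonpositive. Thus $\int_{1/3}^1(v+w)p^{-2}\,dp\ge2D$. By \eqref{eq:f3} we also have
\[
v(1)+w(1)\ge2D-v(0)-w(0)\ge2D-8\eta R.
\]
Adding Lemma~\ref{lem:cost} for the two sources gives $4D-8\eta R\le2(1+130\eta^{1/6})R$. Hence $D\le(\frac12+67\eta^{1/6})R$.

Finally, $\|M-M'\|_2\le(ks)^8\|M-M'\|_\infty$, so
\[
\sum_{j\le r}\log\frac{\sigma_j}{\|M-M'\|_\infty}\le D+r\log2+8r\kappa\le\big(\tfrac12+76\eta^{1/6}\big)R.\qedhere
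\]
\end{proof}

For fixed $s$ and $r$ we have $\eta\to r/s$ as $k\to\infty$. At rank $r<s$ and norm one, the best exponent of $1/k$ in the entrywise error therefore lies between
\[
\frac{s+1}{2r}\qquad\text{and}\qquad\frac s{2r}+80\Big(\frac sr\Big)^{5/6}.
\]
In particular, no procedure can keep gaining the one-stencil factor $k^{-1/r}$ with each further stencil.

\section{The Number of Stencils}\label{sec:law}

Let $s^*(\Sigma,k,\delta)$ be the least $s$ such that every matrix with nonzero singular values $\Sigma$, of any size, is within entrywise distance $\delta$ of an $(s,k)$-model. For $0<\delta<\sigma_1$ put
\[
E=\sum_j\log_+(\sigma_j/\delta),\qquad r=\#\{j:\sigma_j>\delta/2\}.
\]
Thus $e^E$ is the least $\ell$ with $g_\ell(\Sigma)\le\delta$.

\begin{corollary}[Sharp Count]\label{cor:law}
Along any sequence of triples $(\Sigma,k,\delta)$ with $k\ge2$,
\[
r\log(kr)=o(E)\qquad\text{and}\qquad\log(\sigma_1/\delta)=o(\log^2k),
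\]
we have
\[
s^*(\Sigma,k,\delta)=(2+o(1))\,\frac{E}{\log k}.
\]
The lower bound needs only the first condition.
\end{corollary}

\begin{proof}
Fix $0<\tau<1$. The first condition implies that $E/r$ and $E/\log k$ tend to infinity.

\emph{Lower bound.} Let $s=\lfloor(2-\tau)E/\log k\rfloor\le3E$. Then
\[
r\log(ks)\le r\log(kr)+r\log(3E/r)=o(E),
\]
so $\eta\to0$. If $s$ stencils sufficed, Theorem~\ref{th:lower} would give
\[
E-r\log2\le\sum_{j\le r}\log(\sigma_j/\delta)\le(1-\tau/2+o(1))E.
\]
This fails far enough along the sequence.

\emph{Upper bound.} Since $E/r\le\log(\sigma_1/\delta)$, the two conditions give $\log(kr)=o(\log^2k)$, and hence $k\to\infty$. For $j\le r$ put
\[
t_j=\log(10r\sigma_j/\delta),\qquad s_j=\lceil(2+\tau)t_j/\log k\rceil.
\]
Uniformly in $j$ we have $s_j=o(\log k)$, and so $\log a_{s_j}=o((s_j+1)\log k)$. Apply Theorem~\ref{th:upper}(a) to the $j$-th singular triple with $s_j$ stencils. Far enough along the sequence, its error is at most
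\[
5a_{s_j}\sigma_jk^{-(s_j+1)/2}\le5\sigma_je^{-t_j}=\frac{\delta}{2r}.
\]
The remaining triples together contribute at most $\delta/2$. The number of stencils used is at most $(2+\tau)(E+r\log(10r))/\log k+r=(2+\tau+o(1))E/\log k$.
\end{proof}

For example, write $t=\log(1/\delta)$ and suppose $\sqrt t\ll\log k\ll t$. A fixed spectrum of rank $r$ needs $(2+o(1))\,rt/\log k$ stencils. The spectrum $\sigma_j=e^{-j}$, of length at least $t$, needs $(1+o(1))\,t^2/\log k$. The lower bound also applies at $k=2$, where it shows that $(2-o(1))E/\log2$ cut matrices are necessary whenever $r\log(2r)=o(E)$.

\section{Discussion}\label{sec:disc}

We have shown that a sum of $s$ stencils of size $k$ has the approximation power of a cover with about $k^{s/2}$ points. Interpolation attains this rate, and the need to tolerate erased labels rules out a better one. The loss of one half arises only at high accuracy. With $s=r$, one stencil per singular triple gives error $O(r\sigma_1/k)$, which has the full exponent $s/r$.

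Two questions remain open. We have not determined the exact exponent for a fixed $s\ge4$, and we do not expect the term $\eta^{1/6}$ to be sharp. Also, because of the factor $a_s$, the construction meets the lower bound only when $\log k$ is large compared to the number of stencils per singular triple. We do not know whether the constant $2$ can be attained for fixed $k$.

\end{document}
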